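# On Simulating Quantum Dynamics at the Cost of Its Energy Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of simulating a Schrödinger equation is usually bounded through the largest value of the potential. We show that its standard deviation in the evolving state is enough. Let $H(t)=K(t)+\sum_kH_k(t)$, where evolution under $K$ is available. Each term $H_k$ may be unbounded and is accessed through its Cayley transform, which costs two evaluations when $H_k$ is a potential. Suppose that known functions satisfy $\|(H_k(t)-\beta_k(t))\psi_t\|\le\sigma_k(t)$ along a solution for which each $H_k(t)\psi_t$ is continuous. We evolve the state to error $\epsilon$ with $O((1+\mathcal L)/\epsilon)$ queries, where $\mathcal L=\int\sum_k\sigma_k\,dt$. For unknown input states this is optimal in the worst case, in both parameters. For a single potential, the offset $\beta$ need not be known if the complex conjugate of the initial state is also supplied.

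We give three applications. For $\eta$ electrons in the continuum, with fixed, separated nuclei of bounded charge, the energy of a supplied localized eigenstate with energy $O(\eta)$ can be estimated with $\widetilde O(\eta^2/\epsilon)$ gates. On a finite-difference lattice of fixed spacing, $\widetilde O(\eta^{3/2}/\epsilon)$ gates suffice, given two copies of a localized nondegenerate ground state with constant gap. Finally, Quantum Hamiltonian Descent with a known confining wall minimizes a $G$-Lipschitz convex function on $\mathbb R^d$, from initial distance $R$, with $O(d(GR/\epsilon)^{3/2})$ evaluations. This is below the $d/\epsilon^2$ barrier that Chakrabarti et al. derived from a no-fast-forwarding assumption.

## 1 Introduction

Many quantum algorithms follow a single solution of a Schrödinger equation. Phase estimation follows an eigenstate, and a dynamical optimization algorithm follows a wave packet toward a minimum. The standard simulation methods approximate the propagator on all states at once. Their cost is therefore set by operator norms [LC19, LW19, BCS+20], even when the state of interest rarely visits the configurations that make those norms large.

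The analysis of Quantum Hamiltonian Descent (QHD) [LHLW23] by Chakrabarti et al. [CHW+25] shows what is at stake. They simulate $-a(t)\Delta+b(t)f(x)$ with about $\|f\|_\infty\|b\|_1$ evaluations of $f$. The continuous dynamics can converge at any prescribed rate, so the simulation cost decides the complexity of optimization. They then assume that a cost proportional to $\|b\|_1$ is unavoidable. Under this assumption, and at the guaranteed convergence rate, QHD does not improve on classical zeroth-order methods for noiseless convex problems.

Physics suggests another measure of cost. A state moves through projective Hilbert space at a speed equal to its energy uncertainty [MT45, AA90]. In the frame of the kinetic term, a QHD trajectory has length $\int |b(t)|\,\mathrm{sd}_{\psi_t}(f)\,dt$, which becomes much smaller than $\|b\|_1$ as the state concentrates. We ask whether a digital computer can follow a trajectory at a cost proportional to this length.

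**Problem 1** (Simulation along a trajectory). Let $\psi_t$, $0\le t\le T$, be a normalized solution of

$$i\partial_t\psi_t=\Big(K(t)+\sum_{k=1}^mH_k(t)\Big)\psi_t,$$

regular in the sense of Definition 3.2. We are given continuous real functions $\beta_k$ and $\sigma_k>0$ such that

$$\|(H_k(t)-\beta_k(t))\psi_t\|\le\sigma_k(t).$$

Using evolution under $K$ and queries to the $H_k$, transform one copy of $\psi_0$ into $\psi_T$ with error $\epsilon$.

We call $\mathcal L=\int_0^T\sum_k\sigma_k\,dt$ the *length* of the instance. If $\beta_k$ is the mean of $H_k$, then $\sigma_k$ bounds its standard deviation. Nothing is promised about higher moments or about any other solution.

The obvious approach is to clip each term and run a norm-based method. This works when the tails are light, but a variance bound does not make them light. Section 4.5 gives an instance of length $\mathcal L$ on which the clipping level must be of order $\mathcal L^2$. Coulomb potentials also have heavy tails, since their third moment is typically infinite.

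Our main contribution is a circuit that solves Problem 1 with a number of queries linear in $\mathcal L$, together with a matching lower bound.

## 2 Results

We first describe the simulation theorem and then its applications. Section 3 fixes the access model, and Sections 4–6 contain the proofs.

### 2.1 Hamiltonian Simulation

A query applies the Cayley transform of a shifted and rescaled term. For a potential this is a phase computed from its value.

**Theorem 2.1** (Simplified form of Theorem 4.1). *Problem 1 can be solved with $O((1+\mathcal L)/\epsilon)$ queries and the same order of time-controlled evolutions under $K$.*

The query count involves no operator norm, commutator or dimension. For a single potential, Corollary 4.3 removes the need to know the mean, provided that the conjugate initial state is also available. The promise is then simply a bound on the Mandelstam–Tamm speed.

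At constant error, the theorem contains two familiar bounds for terms with this access.

- The choice $\sigma_k=\|H_k\|$ gives the usual one-norm cost.
- Suppose that $K=0$ and that the terms are constant with $0\le H_k\le\lambda_k$. The weighted form of the theorem gives cost $O\big(1+T\sqrt{\langle H\rangle\sum_k\lambda_k}\big)$. This is the scaling of spectral amplification [ZS24, KLB+25].

The dependence on $\epsilon$ is polynomial, whereas norm-based methods achieve a logarithm. Under a variance promise this cannot be avoided.

**Theorem 2.2** (Lower bounds).

1. *Let $\mathcal L\ge1$ and $\epsilon\le1/100$. There are a known finite-dimensional $K$ and a family of diagonal potentials $V$ with the following property. A circuit that evolves for unit time, with error $\epsilon$, every input satisfying $\sup_t\|V\psi_t\|\le\mathcal L$ must make $\Omega(\mathcal L/\epsilon)$ queries.*
2. *For $1\le p<2$, Theorem 2.1 becomes false if the promise only bounds $\langle|H_k-\beta_k|^p\rangle^{1/p}$, even at constant error.*

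### 2.2 Energy Estimation and Coulomb Systems

Phase estimation needs long evolutions but only constant simulation error, so it suits Theorem 2.1 well.

**Corollary 2.3.** *Let $\psi$ be an eigenstate of $K+\sum_kH_k$ that lies in the domain of every summand and has energy in a known bounded interval. Suppose that $\|(H_k-\beta_k)\psi\|\le\sigma_k$ for known $\beta_k,\sigma_k$. From one copy of $\psi$, its energy can be estimated to within $\epsilon$, with probability at least $2/3$, using $O(1+\sum_k\sigma_k/\epsilon)$ queries.*

Measuring the terms separately takes about $(\sum_k\sigma_k/\epsilon)^2$ copies [RBM18]. Thus phase estimation costs the square root of that measurement count.

Now consider $\eta$ electrons and at most $\eta$ fixed nuclei. In atomic units, $H=K+V$ with $K=-\frac12\Delta$ and

$$V=\sum_{i<j}\frac1{|x_i-x_j|}-\sum_{i,A}\frac{Z_A}{|x_i-R_A|}+\sum_{A<B}\frac{Z_AZ_B}{|R_A-R_B|}.\tag{1}$$

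The charges are positive integers bounded by a constant $Z$, and the distances between nuclei are at least a constant $a>0$. In the next two theorems, $\epsilon\le 1$. The notation $\widetilde O$ hides logarithms of the parameters and a polynomial in the bit length of a nuclear coordinate. States are encoded on a grid as described in Section 5.

**Theorem 2.4** (Continuum). *Let $\psi$ be a supplied normalized fermionic state with known bounds $\|H\psi\|\le E$ and $\||x|\psi\|\le\rho$.*

1. *The state $e^{-iHT}\psi$ can be produced with error $\epsilon$ using $\widetilde O\big(\eta(1+(E+\eta)T)/\epsilon\big)$ gates.*
2. *If $\psi$ is an eigenstate, its energy can be estimated to within $\epsilon$, with probability at least $2/3$, using $\widetilde O(\eta(E+\eta)/\epsilon)$ gates.*

The proof uses stability of matter to show that $\|V\psi\|\le\|H\psi\|+O(\eta)$. This keeps the cancellation between attraction and repulsion that a termwise bound loses. With a gap, the fluctuations of a lattice model are smaller still.

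**Theorem 2.5** (Gapped lattice systems). *Place the system on an infinite cubic lattice of fixed spacing. Use the nearest-neighbor Laplacian for $K$, and omit coincident pairs from (1). Let $\psi$ be a nondegenerate ground state with gap at least $\gamma\in(0,1]$ and with $\||x|\psi\|\le\rho$, where $\gamma$ and $\rho$ are known. From two copies of $\psi$, its energy can be estimated to within $\epsilon$, with probability at least $2/3$, using $\widetilde O(\eta^{3/2}/(\sqrt\gamma\,\epsilon))$ gates.*

| Method | Gates | Setting |
|---|---|---|
| Interaction picture [BBMN19] | $\eta^{8/3}N^{1/3}/\epsilon$ | $N$ plane waves, volume $\propto\eta$ |
| Fast multipole product formula [BWB+25] | $(\eta^{4/3}N^{1/3}+\eta^{1/3}N^{2/3})/\epsilon$ | $N$ grid points, volume $\propto\eta$ |
| Theorem 2.4 | $\eta^2/\epsilon$ | continuum, energy $O(\eta)$ |
| Theorem 2.5 | $\eta^{3/2}/\epsilon$ | fixed lattice, constant gap |

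*Table 1. Cost of estimating the energy of a supplied eigenstate, without subpolynomial factors.*

Theorem 2.4 improves on the first row for every $N$, and on the second once $N\gg\eta^2$. In those rows $N$ must grow with the accuracy; for a fixed cell, the basis error is $O(1/N)$ [BTSB26]. At fixed spacing the second row is $\eta^{5/3}/\epsilon$, and Theorem 2.5 has a smaller exponent. That row, however, needs no gap and uses a spectral kinetic operator. None of these bounds includes the preparation of the eigenstate.

### 2.3 Convex Optimization

**Theorem 2.6.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and $G$-Lipschitz, with a minimizer within distance $R$ of a known point, and let $\epsilon\le GR$. A simulation of QHD, with a known convex wall added to $f$, finds an $\epsilon$-minimizer with probability at least $2/3$. It makes $O(d(GR/\epsilon)^{3/2})$ evaluations of $f$ and tolerates evaluation error $c\epsilon^2/(dGR)$, for an absolute constant $c>0$.*

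The bound in [CHW+25] is $\widetilde O(d^{3/2}(GR/\epsilon)^2)$, at error about $\epsilon^3/(d^{3/2}G^2R^2)$. Their conditional lower bound has order $d/\epsilon^2$. Theorem 2.6 does not contradict their assumption as a statement about whole propagators. It shows that an optimization algorithm can avoid that cost by following one trajectory.

Theorem 2.6 counts queries only, and we do not claim that it is optimal among optimization methods. With much more accurate evaluations, the quantum subgradient method needs $\widetilde O((GR/\epsilon)^2)$ queries [AHF+25].

### 2.4 Related Work

**Comparison with Chen et al.** The closest construction is the query-optimal algorithm for time-dependent simulation that is reviewed and implemented in [CGJ+26]. It uses the transducer framework of Belovs, Jeffery and Yolcu [BJY24], with a catalyst spread over a clock register. We use the same architecture, as well as their circuit for a cascade of rotations.

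Their oracle is a block encoding of normalization $\alpha$, and their cost is linear in $\alpha T$ with an additive logarithmic precision term. Our oracle is the Cayley transform of an unbounded operator, which makes the size of the catalyst depend on the state. We also let the input window travel through the circuit. This gives $\mathcal L/\epsilon$ queries, where the general transducer bound gives $\mathcal L/\epsilon^2$.

**Other related works.** Kothari and O'Donnell [KO23] use the same Cayley phase to estimate a mean with $O(\sigma/\epsilon)$ queries. Each of their steps reflects about the input state, while we receive the state once and follow its motion. Alternating Cayley transforms go back to Peaceman and Rachford [PR55]. Recent algorithms for sparse Hamiltonians depend on the largest Euclidean column norm [LW26, BRSL26], which is a second-moment bound that holds uniformly over states.

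State-dependent errors have been studied for product formulas [AFL21, ŞS21], including for Coulomb potentials [BFH+24, FWS25]. At fixed order, the resulting step counts are superlinear in time. The real-space analyses [CLL+22, CHW+25] use the supremum of the potential.

## 3 Background

### 3.1 Preliminaries and Notation

We write $\langle A\rangle=\langle\psi,A\psi\rangle$ and $\mathrm{sd}_\psi(A)=\|(A-\langle A\rangle)\psi\|$. A unitary circuit $\mathcal A$ *maps $\psi$ to $\psi'$ with error $\epsilon$* if $\|\mathcal A(|0\rangle\psi)-|0\rangle\psi'\|\le\epsilon$. For self-adjoint $A$, the Cayley transform is the unitary

$$\mathrm{Cay}(A)=(1-iA)(1+iA)^{-1}=e^{-2i\arctan A}.$$

**Definition 3.1** (Query). A query applies $\mathrm{Cay}(\alpha(H_k(t)-\beta))$, controlled on registers that specify $k$, $t$ and real numbers $\alpha,\beta$.

For a potential, one computes its value, applies the phase and uncomputes the value. The same procedure applies to any term with an efficient diagonalizing circuit and computable eigenvalues.

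**Definition 3.2** (Regular solution). Let $U_K(t)$ be the strongly continuous unitary propagator of $K$, and let each $H_k(t)$ be self-adjoint. A solution $\psi_t$ is *regular* if it lies in the domain of each $H_k(t)$, each map $t\mapsto H_k(t)\psi_t$ is continuous, and

$$U_K(t)^\dagger\psi_t=\psi_0-i\int_0^tU_K(t')^\dagger\sum_kH_k(t')\psi_{t'}\,dt'.$$

### 3.2 Results Used from the Literature

**Fact 3.3** (Rotation cascade [CGJ+26, Lemma 10 and Proposition 11]). Let $M$ be a power of two, and consider basis states $|*\rangle,|0\rangle,\dots,|M-1\rangle$. Let $G_r$ rotate the plane spanned by $|*\rangle$ and $|r\rangle$ through a fixed angle in $(0,\pi/2)$. Then $G_{M-1}\cdots G_0$, and its controlled version, have exact circuits with $O(\log M)$ one- and two-qubit gates.

**Fact 3.4** (Adaptive quantum fast multipole method [BWB+25]). The Coulomb energy of $O(\eta)$ bounded charges, arbitrarily distributed on a cubic grid of $N$ points with unit spacing, can be computed reversibly to error $\zeta$ with $\eta\,\mathrm{polylog}(\eta N/\zeta)$ gates.

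**Fact 3.5** (Stability of matter [LT75; LS10, Chapter 7]). For $\eta$ fermions with $q$ spin states, and at most $\eta$ nuclei of charge at most $Z$ in arbitrary positions, $\frac18K+V\ge-C(q,Z)\,\eta$.

The factor $\frac18$ follows from the usual statement by rescaling lengths.

## 4 Simulating Dynamics along a Trajectory

We prove a weighted version of Theorem 2.1, which needs only an averaged promise. For positive continuous weights $w_k(t)$, put $w=\sum_kw_k$ and define

$$\mathcal L_w^2=\Big(\int_0^Tw\,dt\Big)\Big(\int_0^T\sum_k\frac{\|(H_k-\beta_k)\psi_t\|^2}{w_k}\,dt\Big).\tag{2}$$

The choice $w_k=\sigma_k$ gives $\mathcal L_w\le\mathcal L$. For the spectral amplification bound in Section 2.1, take $w_k=\lambda_k$ and $\beta_k=0$, and use $H_k^2\le\lambda_kH_k$.

**Theorem 4.1.** *Fix weights $w_k$, continuous real offsets $\beta_k$ and an even integer $Q\ge6$. For every power of two $M\ge4Q$, Algorithm 1 uses:*

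- *$Q$ queries;*
- *$O(Q)$ time-controlled applications of $U_K^{\pm1}$, and of a preparation of $\sum_k\sqrt{w_k/w}\,|k\rangle$ or its inverse;*
- *$O(Q\log(Mm))$ further gates.*

*For each normalized regular solution and all sufficiently large $M$, it maps $\psi_0$ to $\psi_T$ with error at most*

$$\frac{11\mathcal L_w+47}{Q}.$$

*For a time-independent instance of Problem 1 with bounded operators and $w_k=\sigma_k$, it suffices to take $M$ polynomial in $Q$, $T\|K\|$ and $T\sum_k\|H_k-\beta_k\|$.*

### 4.1 Rescaling the Dynamics

Put $\kappa=Q^{-1}\int_0^Tw\,dt$, and use the time variable $s=\kappa^{-1}\int_0^tw\,dt'\in[0,Q]$. Let $\mathcal H$ be the system space, and let $J:\mathcal H\to\mathbb C^m\otimes\mathcal H$ append a fixed basis state. Let $P(s)$ be a unitary that takes this basis state to $\sum_k\sqrt{w_k/w}\,|k\rangle$ and applies $U_K(t)$ to the system. Define

$$A(s)=P(s)^\dagger\Big(\sum_k|k\rangle\langle k|\otimes\frac{\kappa(H_k-\beta_k)}{w_k}\Big)P(s),$$

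$$\phi(s)=e^{i\int_0^t\sum_k\beta_k}\,U_K(t)^\dagger\psi_t,\qquad v(s)=A(s)J\phi(s).$$

One query implements $\mathrm{Cay}(A(s))$ controlled on $s$. Since $dt/ds=\kappa/w$, substitution gives

$$\phi'(s)=-iJ^\dagger v(s),\qquad\frac1Q\int_0^Q\|v(s)\|^2\,ds=\frac{\mathcal L_w^2}{Q^2}.\tag{3}$$

The analysis uses only one property of the query besides unitarity:

$$\mathrm{Cay}(A)(J\phi+iv)=J\phi-iv.\tag{4}$$

This holds exactly, however heavy the tails of $A$ are.

### 4.2 Simulation Algorithm

Write $Q=2n$, $\tau=Q/M$ and $A_r=A(r\tau)$. The circuit acts on the direct sum

$$\bigoplus_{j=0}^{Q-1}\mathcal H\ \oplus\ \bigoplus_{r=0}^{M-1}(\mathbb C^m\otimes\mathcal H).$$

We call the first summands *rails* and the others *bins*. They are labeled by ancilla states, so there is only one system register.

Let $\nu=\sqrt{\tau/2}$ and $c=\sqrt{1-2\tau}$. The gate $B_{j,r}$ acts on the content $a$ of rail $j$ and the content $z$ of bin $r$ by

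$$(a,z)\longmapsto\big(ca+2\nu J^\dagger z,\ \ 2\nu Ja-z+(1-c)JJ^\dagger z\big).\tag{5}$$

Since $c^2+4\nu^2=1$, this is a reflection of the pair $(a,J^\dagger z)$. It acts as $-1$ on the part of $z$ orthogonal to the range of $J$. Hence it is unitary.

Define a window by

$$g(x)=\sqrt{\tfrac8{3n}}\,\sin^2(\pi x/n)\quad\text{for }0\le x\le n,$$

and $g(x)=0$ elsewhere. For $n\ge3$,

$$\sum_jg(j)^2=1,\qquad\|g'\|_\infty=\sqrt{\tfrac8{3n}}\,\frac\pi n,\qquad\mathrm{Lip}(g')=\sqrt{\tfrac8{3n}}\,\frac{2\pi^2}{n^2}.\tag{6}$$

> **Algorithm 1: Simulation along a trajectory**
>
> **Input:** the state $\psi_0$, the weights and offsets, and integers $Q,M$.
>
> **Output:** an approximation of $\psi_T$.
>
> 1. Prepare the rail label in the state $\sum_jg(j)|j\rangle$. The bins are empty.
> 2. For $j=0,\dots,Q-1$:
>    - apply $B_{j,0},B_{j,1},\dots,B_{j,M-1}$, in this order;
>    - with one query, apply $\mathrm{Cay}(A_r)$ to bin $r$ for every $r$.
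> 3. Apply the inverse of a preparation of $\sum_jg(j-n)|j\rangle$.
> 4. Apply $e^{-i\int_0^T\sum_k\beta_k}\,U_K(T)$.

The sweep in step 2 equals a sign flip on all bins followed by the cascade of Fact 3.3. Rail $j$ plays the role of $|*\rangle$, and the cascade is controlled on the term register being in the basis state appended by $J$. A sweep therefore costs $O(\log(Mm))$ gates. The two window states cost $O(Q)$ gates. This gives the resource counts in Theorem 4.1.

### 4.3 Error Analysis

Each sweep approximately carries one rail along the whole trajectory. The following lemma makes this precise. It allows approximate trajectories, which we need in Section 5.

**Lemma 4.2.** *Let $A_0,\dots,A_{M-1}$ be self-adjoint. Let $\phi_0,\dots,\phi_M$ have norm at most one, and suppose that $v_r=A_rJ\phi_r$ is defined for $r<M$. Suppose also that*

$$\phi_{r+1}=\phi_r-i\tau J^\dagger v_r+\tau e_r,\qquad\frac1M\sum_r\|v_r\|^2\le\delta^2\le1,\qquad\|e_r\|\le\xi.$$

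*Then steps 1–3 of Algorithm 1 map $\phi_0$ to $\phi_M$ with error at most*

$$11\delta+\frac{46}Q+O\big(Q^{3/2}(\xi+\sqrt\tau)\big).$$

*Proof.* We specify a reference vector between every two operations. By unitarity, the total error is at most the sum of the errors that the operations make on these vectors.

Put $g_{j,r}=g(j-r\tau/2)$ and $\dot g_{j,r}=-\frac12g'(j-r\tau/2)$. Define

$$\begin{aligned}
a_{j,r}&=g_{j,r}\phi_r,\\
u_{j,r}&=(g_{j,r}+\dot g_{j,r})J\phi_r-ig_{j,r}v_r,\\
y_{j,r}&=(g_{j,r}-\dot g_{j,r})J\phi_r+ig_{j,r}v_r.
\end{aligned}$$

Just before $B_{j,r}$, the reference vector has the following contents.

- Rail $j$ holds $a_{j,r}$. A rail $l<j$ holds $a_{l,M}$, and a rail $l>j$ holds $a_{l,0}$.
- A bin $r'<r$ holds $\nu y_{j,r'}$, and a bin $r'\ge r$ holds $\nu u_{j,r'}$.

The same description with $r=M$ applies just before the query in round $j$.

Both $g$ and $g'$ vanish outside $(0,n)$, so $u_{0,r}=u_{Q,r}=0$ for all $r$. The first reference vector is therefore the output of step 1. The last has empty bins and equals $\sum_jg(j-n)|j\rangle\phi_M$, which step 3 maps to $|0\rangle\phi_M$.

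*Errors from the rotations.* By (6), the quantities $|g|$, $|g'|$ and $\mathrm{Lip}(g')$ are all $O(Q^{-1/2})$. Apply (5) to $(a_{j,r},\nu u_{j,r})$. Using $2\nu^2=\tau$ and $c=1-\tau+O(\tau^2)$, the rail output is

$$(g_{j,r}+\tau\dot g_{j,r})\phi_r-i\tau g_{j,r}J^\dagger v_r+O(\tau^2Q^{-1/2}).$$

We also have $g_{j,r+1}=g_{j,r}+\tau\dot g_{j,r}+O(\tau^2Q^{-1/2})$. Hence the rail output differs from $a_{j,r+1}$ by

$$O\big(Q^{-1/2}\,[\tau\xi+\tau^2(1+\|v_r\|)]\big).$$

Because $2Ja_{j,r}-u_{j,r}=y_{j,r}$, the bin output is $\nu y_{j,r}+\nu(1-c)JJ^\dagger u_{j,r}$. Its error is $O(Q^{-1/2}\tau^{3/2}(1+\|v_r\|))$. Summing over $j$ and $r$, with $M\tau=Q$ and $\sum_r\|v_r\|\le M$, gives $O(Q^{3/2}(\xi+\sqrt\tau))$.

*Errors from the queries.* Fix $r$ and drop it from the notation. Rewrite the reference vectors as

$$\begin{aligned}
y_j&=(g_j-\dot g_j)(J\phi+iv)+i\dot g_jv,\\
u_{j+1}&=(g_{j+1}+\dot g_{j+1})(J\phi-iv)+i\dot g_{j+1}v.
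\end{aligned}$$

With $x=j-r\tau/2$, identity (4) gives

$$\mathrm{Cay}(A)y_j-u_{j+1}=\Big[\frac{g'(x)+g'(x+1)}2-\int_x^{x+1}g'\Big](J\phi-iv)+i\big(\dot g_j\mathrm{Cay}(A)-\dot g_{j+1}\big)v.$$

The bracket is the error of the trapezoid rule, so its absolute value is at most $\mathrm{Lip}(g')/4$. This cancellation is the reason for moving the window at speed $1/2$. The last term has norm at most $\|g'\|_\infty\|v\|$. Also $\|J\phi-iv\|^2\le1+\|v\|^2$, because $\langle J\phi,v\rangle$ is real.

The bins are orthogonal and $\nu^2M=n$. One query therefore contributes an error of at most

$$\sqrt n\Big(\tfrac14\mathrm{Lip}(g')\sqrt{1+\delta^2}+\|g'\|_\infty\,\delta\Big).$$

By (6), the sum over the $2n$ queries is at most

$$2\sqrt{\tfrac83}\Big(\frac{\pi^2}{\sqrt2\,n}+\pi\delta\Big)\le\frac{46}Q+11\delta.\qquad\square$$

*Proof of Theorem 4.1.* The error bound is trivial if $\mathcal L_w\ge Q$. Otherwise apply Lemma 4.2 to $\phi_r=\phi(r\tau)$. By regularity, $\phi$ is continuously differentiable and $\|v\|$ is continuous. So by (3), we may take $\xi\to0$ and $\delta\to\mathcal L_w/Q$ as $M\to\infty$. Step 4 maps $\phi(Q)$ to $\psi_T$.

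For the last assertion, the pointwise promise gives $\|v(s)\|\le\mathcal L/Q$ for every $s$. With $B=\sum_k(H_k-\beta_k)$, the function $\phi'$ has Lipschitz constant at most $(T/Q)^2\|B\|(2\|K\|+\|B\|)$. The defect $\xi$ is at most $\tau$ times this constant, so a polynomial $M$ makes the last term in Lemma 4.2 at most $1/Q$. $\square$

### 4.4 Removing the Offset

**Corollary 4.3.** *Let $\psi_t$ be a normalized regular solution for $K(t)+V(x,t)$, with $V$ a real potential. Suppose that $U_K$ and its complex conjugate are available. Then Theorem 4.1 applies to the transformation $\psi_0\otimes\overline{\psi_0}\mapsto\psi_T\otimes\overline{\psi_T}$, with offset zero and*

$$\mathcal L_w^2=2\Big(\int_0^Tw\,dt\Big)\Big(\int_0^T\frac{\mathrm{sd}_{\psi_t}(V)^2}{w}\,dt\Big).$$

*Each query uses four evaluations of $V$.*

*Proof.* The state $\psi_t\otimes\overline{\psi_t}$ is a regular solution with free propagator $U_K\otimes\overline{U_K}$ and potential $V(x,t)-V(y,t)$. In this state $x$ and $y$ are independent and identically distributed. The second moment of the new potential is therefore $2\,\mathrm{sd}_{\psi_t}(V)^2$. $\square$

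For a real initial state, the input consists of two identical copies.

### 4.5 Lower Bounds

*Proof of Theorem 2.2.* Use basis states $|0\rangle,|1\rangle,\dots,|N\rangle$, and let $|+\rangle$ be the uniform superposition of the last $N$. In both parts, a query costs two calls to a search oracle with marked item $z$. Finding $z$, or deciding whether a marked item exists, takes $\Omega(\sqrt N)$ calls [BBBV97].

*Part 1.* Let $N=\lfloor(\mathcal L/(5\pi\epsilon))^2\rfloor$ and $\omega=\pi\sqrt N/2$. Take $K=\omega|+\rangle\langle+|$ and $V=\omega|z\rangle\langle z|$. In unit time, $K+V$ maps $|+\rangle$ to $|z\rangle$ up to a phase [FG98].

Put $\alpha=10\epsilon$. Both inputs

$$\psi^\pm=\sqrt{1-\alpha^2}\,|0\rangle\pm\alpha|+\rangle$$

satisfy $\|V\psi_t^\pm\|\le\alpha\omega\le\mathcal L$. We have $|+\rangle=(\psi^+-\psi^-)/(2\alpha)$. By linearity, a circuit with error $\epsilon$ on both inputs has error at most $1/10$ on $|+\rangle$. It therefore finds $z$, and makes $\Omega(\sqrt N)=\Omega(\mathcal L/\epsilon)$ queries.

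*Part 2.* Let $K$ be $\mu$ times the projection onto the orthogonal complement of $\mathrm{span}\{|0\rangle,|+\rangle\}$. Let $V$ be either $0$ or $\pi N|z\rangle\langle z|$, and start from $(|0\rangle+|+\rangle)/\sqrt2$.

As $\mu\to\infty$, the couplings out of $\ker K$ average to zero. The solution converges, uniformly on $[0,1]$, to

$$\big(|0\rangle+e^{-it\langle+|V|+\rangle}|+\rangle\big)/\sqrt2.$$

The two possible limits at $t=1$ are orthogonal, so simulation needs $\Omega(\sqrt N)$ queries. But for large $\mu$ we have $\langle|V|^p\rangle^{1/p}=O(N^{1-1/p})=o(\sqrt N)$. $\square$

The second example has length $\mathcal L=\Theta(\sqrt N)$. Clipping its potential at $\Lambda<\pi N$ changes the final phase from $\pi$ to $\Lambda/N$. An accurate clipped potential must therefore have size $\Omega(\mathcal L^2)$.

## 5 Energy Estimation and Coulomb Systems

*Proof of Corollary 2.3.* Phase estimation with accuracy $\epsilon$ and success probability $0.9$ uses one application of $\sum_l|l\rangle\langle l|\otimes e^{-iHt_l}$, where $0\le t_l\le T=O(1/\epsilon)$. This is evolution for time $T$ under $D\otimes H$, with $D=\mathrm{diag}(t_l/T)$.

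Take $D\otimes(K+\sum_k\beta_k)$ as the free part and $D\otimes(H_k-\beta_k)$ as the terms. Since $\|D\|\le1$, the length is at most $T\sum_k\sigma_k$. Apply Theorem 4.1 with error $1/20$. $\square$

### 5.1 A Second-Moment Form of Stability of Matter

Expanding the square of a Hamiltonian is a familiar way to obtain many-body regularity; see, for example, [EY01]. We apply stability of matter to the derivatives of the wave function, which keeps the bound linear in $\eta$.

**Lemma 5.1.** *There is $C=C(Z,a)$ such that every normalized fermionic $\psi$ in the Sobolev space $H^2$ satisfies*

$$\tfrac14\|K\psi\|^2+\|V\psi\|^2\le\|H\psi\|^2+C\eta^2.$$

*Proof.* The operator $V$ is bounded from $H^2$ to $L^2$, so we may assume that $\psi$ is smooth and compactly supported. Integration by parts gives

$$2\,\mathrm{Re}\langle K\psi,V\psi\rangle=\int V|\nabla\psi|^2-\frac12\int(\Delta V)|\psi|^2,$$

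where $\Delta V$ is a distribution. Since $\Delta|x|^{-1}=-4\pi\delta_0$, the electron repulsion makes a nonnegative contribution to the last term. If $\varrho$ is the one-electron density, then

$$2\,\mathrm{Re}\langle K\psi,V\psi\rangle\ge\int V|\nabla\psi|^2-2\pi Z\sum_A\varrho(R_A).\tag{7}$$

A derivative of $\psi$ in a coordinate of electron $i$ is antisymmetric in the other electrons. Give electron $i$ two new spin labels and antisymmetrize. The resulting $\eta$ terms have disjoint spin supports, so normalized expectations of $K$ and $V$ are unchanged. Thus Fact 3.5 applies to each derivative with $q=4$. Summing over derivatives gives

$$\int V|\nabla\psi|^2\ge-\tfrac14\|K\psi\|^2-C_1\eta\,\|K\psi\|.\tag{8}$$

The balls of radius $a/2$ around the nuclei are disjoint. Apply the Sobolev interpolation inequality on each ball and sum. For any $\vartheta>0$ and $u\in H^2(\mathbb R^3)$, this gives

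$$\sum_A|u(R_A)|^2\le\vartheta\|\Delta u\|^2+C(\vartheta,a)\|u\|^2.$$

Use this in each electron variable. In Fourier space, $\sum_i\|\Delta_i\psi\|^2\le4\|K\psi\|^2$. A small enough $\vartheta$ therefore gives

$$2\pi Z\sum_A\varrho(R_A)\le\tfrac14\|K\psi\|^2+C_2\eta.\tag{9}$$

Combining (7)–(9),

$$\|H\psi\|^2\ge\tfrac12\|K\psi\|^2+\|V\psi\|^2-C_1\eta\|K\psi\|-C_2\eta.$$

Finally, $C_1\eta\|K\psi\|\le\frac14\|K\psi\|^2+C_1^2\eta^2$. $\square$

The norm $\|H\psi_t\|$ is conserved, so $\|V\psi_t\|\le E+O(\eta)$ at all times.

### 5.2 Cost of Simulation in the Continuum

We use a grid of spacing $h$ in the box $[-L/2,L/2)^{3\eta}$. Both $L$ and $1/h$ are powers of two, large enough that the nuclei lie on grid points. We identify a grid vector with its trigonometric interpolant, which has frequencies in $[-\pi/h,\pi/h)$ in each coordinate and is extended by zero outside the box. With the Riemann-sum norm on the grid, this identification is an isometry into $L^2$.

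A state is *supplied* if we receive a grid vector close to it. For evolution the distance should be at most $\epsilon/10$, and for energy estimation at most $1/100$.

Let $K_h$ be the Fourier multiplier of $K$ on the grid. Let $V_h$ multiply grid values by (1), omitting coincident pairs. Any value $O(1/h)$ for those pairs would also work.

**Lemma 5.2.** *Assume the hypotheses of Theorem 2.4, and let $0<\zeta<1$. There is a grid for which $\log L$ and $\log(1/h)$ are at most a constant times $\log(2+\eta+E+\rho+T+1/\zeta)$ plus a constant times the nuclear bit length. On it there is a continuously differentiable path $\Psi_t$, with $\|\Psi_t\|\le1$, such that for $0\le t\le T$,*

$$\|\Psi_t-\psi_t\|\le\zeta,\qquad\|V_h\Psi_t-V\psi_t\|\le\zeta,\qquad\|i\dot\Psi_t-(K_h+V_h)\Psi_t\|\le\zeta.$$

The proof is in Appendix A.

*Proof of Theorem 2.4.* Run Algorithm 1 for $K_h+V_h$ with $w=1$ and $\beta=0$. Apply Lemma 4.2 to the samples of $\phi(s)=e^{iK_ht}\Psi_t$, where $t=sT/Q$. Lemmas 5.1 and 5.2 give

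$$\delta\le\frac TQ\,(E+O(\eta)).$$

So $Q=O((1+(E+\eta)T)/\epsilon)$ makes $11\delta+46/Q\le\epsilon/2$.

The defect $\xi$ is at most $\zeta T/Q$ plus $\tau$ times a polynomial in $T$, $\|K_h\|$ and $\|V_h\|$. Choose $\zeta$ inverse-polynomially small, then choose the grid, and then choose $M$ polynomial in these norms and the other parameters. All remaining errors then sum to at most $\epsilon/2$, and $\log M=\widetilde O(1)$.

Each evolution under $K_h$ costs $\widetilde O(\eta)$ gates, using quantum Fourier transforms. By Fact 3.4, each query can be implemented to error $O(\epsilon/Q)$ with $\widetilde O(\eta)$ gates. This proves part 1.

For part 2, apply the same argument to $D\otimes H$, as in the proof of Corollary 2.3. On branch $l$ use the path $\Psi_{tt_l/T}$. The evolution time is $O(1/\epsilon)$ and the simulation error is constant. $\square$

### 5.3 Gapped Lattice Systems

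*Proof of Theorem 2.5.* Constants may depend on the lattice spacing. In an eigenstate of $K+V$, the operators $K$ and $V$ have equal variance. If $E_0$ is the ground energy, the gap gives

$$2\gamma\,\mathrm{sd}_\psi(K)^2\le2\langle K\psi,(H-E_0)K\psi\rangle=\langle[K,[V,K]]\rangle.\tag{10}$$

Up to scaling and an additive constant, $K$ is a sum of shifts $(S_e\psi)(x)=\psi(x+e)$. Here $e$ moves one electron to a neighboring site. Write $D_eV(x)=V(x+e)-V(x)$. Then

$$[S_e,[S_{e'},V]]=(D_eD_{e'}V)\,S_eS_{e'}.$$

Bound $2|\psi(x)||\psi(x+e+e')|$ by the sum of the two squares, and use the identity $D_eD_{e'}V(x)=D_{-e}D_{-e'}V(x+e+e')$. The right side of (10) is then at most a constant times

$$\sup_{x\in\mathrm{supp}\,\psi}\ \sum_{e,e'}|D_eD_{e'}V(x)|.$$

A pair of charges at distance $r$ contributes for only a bounded number of pairs $(e,e')$. Each contribution is a second difference of the Coulomb kernel, and so is $O((1+r)^{-3})$. On the support of $\psi$, a site holds at most two electrons and one nucleus. The sum over the partners of one electron is therefore $O(\log(2\eta))$. We conclude that

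$$\mathrm{sd}_\psi(V)\le\sigma:=C\sqrt{\eta\log(2\eta)/\gamma}.$$

Measure $V$ on the first copy and call the result $\beta$. By Chebyshev's inequality, $\|(V-\beta)\psi\|\le5\sigma$ with probability at least $0.9$. Run the procedure of Corollary 2.3 on the second copy. It makes $O(\sigma/\epsilon)$ queries, and the overall success probability exceeds $2/3$.

To use finite registers, let $\Psi$ be the restriction of $\psi$ to $|x|\le L/4$. Then $\|\Psi-\psi\|\le4\rho/L$. For large $L$, the Laplacian of the periodic box of side $L$ agrees with the lattice Laplacian on $\Psi$. The norms of $K$ and $V$ are polynomial in $\eta$. Hence, for polynomially large $L$, Lemma 4.2 applies to $e^{-iE_0t}\Psi$ with negligible defect. Each round costs $\widetilde O(\eta)$ gates, as before. $\square$

## 6 Application to Convex Optimization

The convergence analysis of QHD controls the mean of the objective. Adding a wall turns this into control of its variance.

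*Proof of Theorem 2.6.* Rescale so that $G=R=1$ and the known point is the origin. Let $x_\star$ be a minimizer with $|x_\star|\le1$. Set

$$T=50/\epsilon,\qquad\epsilon_f=1/(40dT^2).$$

*The dynamics.* Let $\hat f$ be the convolution of $f$ with a smooth symmetric probability density supported in the ball of radius $\epsilon_f$. It is convex and $1$-Lipschitz, and $f\le\hat f\le f+\epsilon_f$. This function is used only in the analysis.

Let $W$ be the convolution of $(|x|-2)_+^2$ with such a density supported in the unit ball. Then $W$ is smooth and convex, and

$$(|x|-2)_+^2\le W(x)\le(|x|-1)_+^2.$$

Put $F=\hat f+W$ and $p=-i\nabla$. Consider

$$H(t)=\frac{p^2}{2d\,t^2}+b(t)F(x),\qquad b(t)=d\cdot t,\qquad1\le t\le T.$$

This is the polynomial schedule of [CHW+25] with exponent one. Start from the real centered Gaussian whose position variance is $1/d$ in each coordinate. All derivatives of $F$ and $W$ of order at least two are bounded. The propagators therefore exist and preserve the Schwartz space [Fuj79], which gives regularity and justifies the calculation below.

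*The mean.* We use the Lyapunov function of [LHLW23, CHW+25],

$$\mathcal E_t=\tfrac12\Big\langle\Big|\frac p{b(t)}+x-x_\star\Big|^2\Big\rangle+t\,\langle F-F(x_\star)\rangle.$$

The Heisenberg derivative of $p/b(t)+x$ is $-\nabla F$. The terms containing $p$ cancel in $\dot{\mathcal E}_t$, and convexity gives

$$\dot{\mathcal E}_t=\langle F-F(x_\star)-\nabla F\cdot(x-x_\star)\rangle\le0.$$

Initially $\langle p^2\rangle=d^2/4$, $\langle|x-x_\star|^2\rangle\le2$ and $\langle W\rangle\le1$. The cross term vanishes because the state is real. So $\mathcal E_1\le\frac98+\sqrt2+1<4$. Writing $\varphi=\hat f-f(x_\star)\ge0$, we obtain

$$\langle\varphi+W\rangle_t\le4/t+\epsilon_f\le5/t.\tag{11}$$

*The variance.* We have $\varphi\le|x|+2$. For $|x|\le4$ this gives $\varphi^2\le6\varphi$. For $|x|>4$ it gives $\varphi^2\le9(|x|-2)^2\le9W$. By (11),

$$\mathrm{sd}_{\psi_t}(\hat f)^2\le\langle\varphi^2\rangle_t\le45/t.$$

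*The cost.* Put the kinetic term and $bW$ into $K$, whose evolution needs no evaluations of $f$. Apply Corollary 4.3 with $V=b\hat f$ and $w=b$. Since $\|b\|_1\le dT^2/2$,

$$\mathcal L_w^2\le2\cdot\frac{dT^2}2\cdot45\,dT=45\,d^2T^3.$$

Hence $Q=O(d\,\epsilon^{-3/2})$ queries give simulation error $1/20$.

*The noise.* Each query applies $\mathrm{Cay}(\kappa(\hat f(x)-\hat f(y)))$, where $\kappa=\|b\|_1/Q$. An $\epsilon_f$-accurate value of $f$ is within $2\epsilon_f$ of $\hat f$. The scalar Cayley map is $2$-Lipschitz. Using these values therefore changes the whole circuit by at most $8\epsilon_f\|b\|_1\le1/10$.

Finally, measure $x$. By (11) and Markov's inequality, the exact state gives $f(x)-f(x_\star)>\epsilon$ with probability at most $1/10$. The total failure probability is at most $1/10+1/20+1/10<1/3$. $\square$

## Appendix A. Proof of Lemma 5.2

Here $\lesssim$ hides polynomials in $\eta,E,\rho,T$. Lemma 5.1 gives $\|\psi_t\|_{H^2}\lesssim1$. Differentiating the expectation of $\min(|x|,r)^2$ and letting $r\to\infty$ gives

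$$\||x|\psi_t\|\le\rho+\int_0^t\|\nabla\psi_{t'}\|\,dt'\lesssim1.$$

Take $L\ge4$ and $h\le\theta\le1$. Let $\chi$ be a fixed smooth function of $|x|/L$ with values in $[0,1]$, equal to one for $|x|\le L/8$ and to zero for $|x|\ge L/4$. Let $\Pi$ project onto the box frequencies that have absolute value at most $\pi/(2h)$ in every coordinate. Define $\Psi_t=\Pi\chi\psi_t$.

The periodic $H^2$ norm of $\Psi$ is $\lesssim1$, and $\|\Psi-\psi\|\lesssim L^{-1}+h$. Since $\Pi$ commutes with the periodic Laplacian,

$$i\dot\Psi-K_h\Psi=\Pi\chi V\psi+\Pi[\chi,K]\psi,\qquad\|[\chi,K]\psi\|\lesssim L^{-1}.$$

It remains to show that $V\psi$, $\Pi\chi V\psi$ and $V_h\Psi$ are close to one another.

Let $V^\theta$ be (1) with each $1/r$ that involves an electron replaced by $1/\max(r,\theta)$. Put $Y=\chi V^\theta$. This function extends periodically, with $\|Y\|_\infty\lesssim\theta^{-1}$ and $\mathrm{Lip}(Y)\lesssim\theta^{-2}$. We compare all three vectors with $Y\psi$.

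*The singularities.* In one electron's three coordinates, the supremum norm is bounded by the $H^2$ norm. This holds on $\mathbb R^3$, and on the torus with a constant independent of $L\ge1$. The change in each pair kernel has $L^2$ norm $O(\sqrt\theta)$, both as an integral and as a grid sum. On the grid, we sum over the other coordinates with the discrete Parseval identity. Thus

$$\|(V-V^\theta)\psi\|\lesssim\sqrt\theta,\qquad\|(V_h-V^\theta)\Psi\|_{\rm grid}\lesssim\sqrt\theta.$$

*The cutoff.* The position bound gives $\|(V^\theta-Y)\psi\|\lesssim1/(\theta L)$. In the box,

$$(1-\chi)^2\le16S,\qquad S(x)=\sum_{l=1}^{3\eta}\sin^2(\pi x_l/L).$$

All frequencies of $S|\Psi|^2$ are smaller than $2\pi/h$ in absolute value, so its grid sum equals its integral. Moreover,

$$\|\sqrt S\,\Psi\|\le\frac\pi L\||x|\psi\|+\sqrt{3\eta}\,\|\Psi-\psi\|.$$

It follows that $\|(V^\theta-Y)\Psi\|_{\rm grid}\lesssim(L^{-1}+h)/\theta$.

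*Aliasing.* Convolve $Y$ with a product of Fejér kernels of bandwidth $\pi/(4h)$, and call the result $Y'$. Each kernel has second moment $O(Lh)$, so $\|Y-Y'\|_\infty\lesssim\theta^{-2}\sqrt{Lh}$. The frequencies of $Y'\Psi$ are smaller than $\pi/h$ in absolute value, so $Y'\Psi$ equals its own interpolant. The interpolant of $Y\Psi$ is therefore within $\lesssim\theta^{-2}\sqrt{Lh}+(L^{-1}+h)/\theta$ of $Y\psi$.

*The projection.* We have $\|\Pi\chi V\psi-\Pi Y\psi\|\lesssim\sqrt\theta$ and

$$\|(1-\Pi)Y\psi\|\lesssim h\,\|\nabla(Y\psi)\|\lesssim h\,\theta^{-2}.$$

Altogether, each error in the lemma is

$$\lesssim\sqrt\theta+\frac1{\theta L}+\frac{\sqrt{Lh}}{\theta^2}.$$

Choose $\theta$, then $L$, and then $h$. Polynomial choices make all three errors at most $\zeta$. $\square$
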